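# Provable Costs of Acquiring Entailment from Ungrounded Form: What Can a Probe Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that sees only assertions can emulate any semantic relation of a strongly transparent language. For relations like entailment, however, the known construction stores an exponentially large dictionary for each expression, whereas language models store vectors that are read by small probes. We determine when this gap can be closed. For classes of entailment relations defined by forbidden finite patterns, the answer depends on whether an expression can split a set of mutually unrelated expressions into two large parts. If it cannot, exponentially many assertions yield vectors of fixed dimension and linear bit length, decoded just by comparing coordinates. If it can, no probe of finite VC dimension works, even one fitted with full knowledge of the language. The second case includes two-level taxonomies, which a grounded system can embed in the plane. We also show that assertions yield representations of linear bit length whenever grounding does. In the second case this takes doubly exponentially many assertions, and that many suffice.

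## 1 Introduction

Claims that a language model has learned something about meaning are often tested by probing. The model maps each expression to a vector, and a small classifier tries to recover a semantic relation from a pair of vectors. Whether such a test can succeed for a model trained on text alone is part of the debate opened by Bender and Koller (2020).

Merrill et al. (2021) gave this debate a formal setting, in which a learner may ask whether assertions about pairs of expressions are true. They proved that context dependence can make meaning impossible to emulate. When meanings do not depend on context, they emulated equivalence with representations of linear size, and arbitrary relations with representations of exponential size. Later work extracted entailment from ideal text distributions (Merrill et al., 2022) and bounded the information that form carries about intent (Cheng and Cotterell, 2026). Wu et al. (2023) tested the positive result with bilinear probes, noting that the theory allows a probe of unlimited power. To our knowledge, it has not been asked when that power, or the exponential size, is necessary.

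A thought experiment shows what is at stake. A learner has fixed its vectors for a thousand nouns, none of which entails another. It then meets a new word for a category containing some of them. Any subset is possible, so the old vectors must allow the probe to pick out every subset. A grounded learner has no such problem, because it knows the categories in advance. The ungrounded learner can look ahead for new words, but must eventually stop looking.

We show that, for entailment, this is the only obstacle. When it is absent, fixed-dimensional vectors and a very simple probe suffice (Section 4). When it is present, every fixed probe architecture fails (Section 5). Even then, the learner can match a grounded system's linear bit length, at a doubly exponential cost in queries (Section 6). Most of these results extend to arbitrary relations (Appendices A and B).

The closest mathematical work concerns labeling schemes (Kannan et al., 1992). If labels must be fixed as elements arrive, ancestry in $N$-node trees needs $\Omega(N)$ bits (Cohen et al., 2010), as does adjacency in planar graphs (Dahlgaard et al., 2014). Our lower bound adapts the latter argument to learners that look ahead. Section 6 shows that finite lookahead removes every such gap for hereditary classes with logarithmic static labels. Online embeddings of orders have also been studied with the probe fixed to coordinatewise dominance, where width three already precludes bounded dimension (Kierstead et al., 1984). Our characterization covers all probes of finite VC dimension.

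## 2 Preliminaries

Expressions are strings over $\Sigma=\{0,1\}$, listed by length and then alphabetically. The words *earlier* and *first* refer to this list. Constants may depend on the class of languages under discussion.

### 2.1 Languages

In a *strongly transparent* language, an expression has the same denotation wherever it is valid. A relation on denotations then induces a relation $\circ$ on expressions. Our algorithms query only the empty context, and our hard instances make every string valid in every context. We therefore omit contexts and identify a language $L$ with its relation $\circ$ on $\Sigma^\star$.

A *pattern* of $L$ is the relation induced on a finite set of expressions, up to isomorphism. A class $\mathcal L$ is *hereditary* if it consists of all languages avoiding some list of patterns, which may be infinite. Such a class constrains how meanings are organized, but not which string has which meaning.

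An *entailment class* is a hereditary class of reflexive, transitive relations. We write $u<v$ if $u$ entails $v$ but not conversely. Two expressions are *comparable* if one entails the other, so each is comparable with itself. An *antichain* is a set of pairwise incomparable expressions. The *width* of a set is the largest size of an antichain in it.

### 2.2 Emulation and Its Costs

**Definition 1** (Merrill et al., 2021). An *emulator* for $\mathcal L$ is an oracle Turing machine $\mu$, which may ask whether $u\circ v$ for any $u,v$, together with an oracle-free machine $\delta$, the *probe*. For all $L\in\mathcal L$ and all $u,v$, we require
$$\delta(\mu_L(u),\mu_L(v))=1\iff u\circ v .$$

We take probes to halt on all inputs. The *size* $s(n)$ is the largest bit length of $\mu_L(v)$ over $L\in\mathcal L$ and $|v|\le n$. Likewise, $q(n)\ge1$ bounds the number of queries used to compute $\mu_L(v)$.

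A *grounded* system may assign representations with complete knowledge of $L$. We say that $\mathcal L$ has an *implicit representation* if one probe decodes every $N$-element pattern of $\mathcal L$ from suitable labels of $O(\log N)$ bits (Kannan et al., 1992). In a hereditary class, every such pattern occurs on the first $N$ strings of some language. An implicit representation is thus necessary for size $O(n)$, even with grounding.

**Example.** A *two-level taxonomy* is a partial order in which each expression strictly entails at most one other, its category. Labeling an expression by its own index and that of its category gives an implicit representation. A grounded system can also place the $j$th maximal expression at $(2j+1,\,1-2j)$ and its $i$th member, for $i\ge1$, at $(2j+2^{-i},\,1-2j-2^{-i})$. Entailment then becomes coordinatewise $\le$ in the plane.

### 2.3 Probe Capacity

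**Definition 2.** A family $\Delta$ of probes has *finite capacity* if the functions $\delta(m,\cdot)$ and $\delta(\cdot,m)$, over all $\delta\in\Delta$ and all representations $m$, form a class of finite VC dimension.

This includes any architecture on $\mathbb R^k\times\mathbb R^k$ with boundedly many arithmetic operations, exponentials and comparisons, taken over all real weights (Anthony and Bartlett, 1999, Ch. 8). Bilinear probes and fixed feedforward ReLU networks are examples. So is a *comparison probe*, whose output depends only on which of its $2k$ input coordinates are less than, equal to or greater than which others.

We use four standard results.

- **Sauer (1972).** A set system of VC dimension $d$ has at most $(r+1)^d$ restrictions to $r$ points.
- **Haussler and Welzl (1987).** For all $d$ and $\varepsilon>0$ there is a $K$ with the following property. In any finite set system of VC dimension at most $d$, under any distribution, some $K$ points meet every set of probability at least $\varepsilon$.
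- **Dilworth (1950).** A finite partial order of width $w$ is a union of $w$ chains.
- **Kierstead (1981).** If a partial order of width at most $w$ arrives one element at a time, an algorithm can irrevocably assign the arrivals to $(5^w-1)/4$ chains.

## 3 Research Question: What Does the Lack of Grounding Cost?

**Question 1.** *Which hereditary classes can be emulated with a probe of finite capacity? Which can be emulated in linear size, and with how many queries?*

The *color* $c(u,v)$ of two distinct expressions records the truth values of $u\circ u$, $u\circ v$, $v\circ u$ and $v\circ v$. We reserve a separate color for $c(u,u)$. Note that $c(u,v)$ determines $c(v,u)$.

**Definition 3.** A sequence $a_1,\dots,a_r$ of distinct expressions is *uniform* if $c(a_i,a_j)$ is the same for all $i<j$. An expression $v$ *alternates* on it if $c(v,a_i)\ne c(v,a_{i+1})$ for all $i<r$. A class is *tame* if there is a bound on the length of the uniform sequences on which an expression alternates. Otherwise it is *wild*.

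This is a quantifier-free version of the alternation test from model theory (Simon, 2015). For entailment it has a simple form. A *$t$-split* is an expression $v$ and an antichain that has $t$ members comparable with $v$ and $t$ members incomparable with $v$.

**Lemma 1.** *An entailment class is tame iff, for some $t$, none of its languages has a $t$-split.*

*Proof.* A $t$-split gives an alternation of length $2t$. Conversely, suppose $v$ alternates on a uniform sequence of length $r\ge4$. The sequence is a set of equivalent expressions, a strict chain or an antichain. In the first two cases, $c(v,\cdot)$ changes at most twice. The same holds for an antichain with a member equivalent to $v$. In the remaining case, $v$ cannot be above one member and below another. Comparable and incomparable members therefore alternate, giving an $\lfloor r/2\rfloor$-split. ∎

Equivalence relations, orders of bounded width, and disjoint unions of any number of linear scales are tame. Two-level taxonomies are wild. Table 1 gives our answer to Question 1 for entailment.

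| | Tame | Wild |
|---|---|---|
| Probe of finite capacity | a comparison probe suffices | impossible |
| Linear size | always possible | possible iff possible with grounding |
| Queries for linear size | $2^{O(n)}$ | $2^{2^{\Theta(n)}}$ |

*Table 1: The two kinds of entailment class.*

## 4 Tame Classes

We first show that, in any tame class, a new expression can be described by a bounded number of old ones. We then use these descriptions to assemble vectors for entailment.

**Theorem 1.** *Every tame entailment class has an emulator with values in $\mathbb Q^k$ for a fixed $k$, a comparison probe, size $O(n)$ and $2^{O(n)}$ queries.*

### 4.1 Exemplars

The next two lemmas hold for arbitrary relations.

**Lemma 2.** *Suppose $\mathcal L$ is tame or has an implicit representation. Then, on any $r$ expressions of any $L\in\mathcal L$, the functions $c(x,\cdot)$ have at most $(r+1)^{O(1)}$ distinct restrictions.*

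*Proof.* A restriction is determined by the restrictions of $\{u:x\circ u\}$ and $\{u:u\circ x\}$, by whether $x\circ x$, and by which of the $r$ expressions, if any, is $x$. By Sauer's lemma and symmetry, it suffices to bound the VC dimension of the sets $\{u:x\circ u\}$.

By Ramsey's theorem, a large shattered set contains a long uniform sequence. Some $x$ selects every other term of it, which bounds the dimension in the tame case. Also, if $d$ expressions are shattered, every $d\times d$ Boolean matrix appears in a pattern with at most $2d$ elements. An implicit representation describes each such matrix in $O(d\log d)$ bits, so again $d$ is bounded. ∎

**Lemma 3.** *For every tame class there is a $K$ with the following property. Given any of its languages, a finite set $A$ and an expression $v\notin A$, there is a set $S\subseteq A$ of at most $K$ exemplars such that, for $x\in A$, the colors $(c(z,x))_{z\in S}$ determine $c(v,x)$.*

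The statement resembles sample compression (Moran and Yehudayoff, 2016) and bounded functionality of graphs (Alecu et al., 2021). The proof combines duality with $\varepsilon$-nets in the manner of Alon and Kleitman (1992).

*Proof.* Say that $z$ *cuts* the pair $(x,y)$ if $c(z,x)\neq c(z,y)$. Call a pair in $A^2$ *mixed* if $v$ cuts it. We need a bounded set $S\subseteq A$ that cuts every mixed pair, and may assume that one exists.

Call two mixed pairs *independent* if no member of either cuts the other. Independent pairs are disjoint, and the four colors from one to the other coincide. Consider a large family of pairwise independent mixed pairs. By Ramsey's theorem, it contains a long sequence $(x_i,y_i)$ in which the color from an earlier pair to a later pair is constant, as are $c(v,x_i)$ and $c(v,y_i)$. Then $v$ alternates on the uniform sequence $x_1,y_2,x_3,y_4,\dots$. Such families therefore have size at most a constant $a$.

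Take any distribution on mixed pairs and draw $a+1$ samples independently. Some sample has a member that cuts another sample. By symmetry, a member of the first cuts the second with probability at least $1/(a(a+1))$. Hence some $z\in A$ cuts a random mixed pair with probability at least $\varepsilon=1/(2a(a+1))$.

By the minimax theorem, there is a distribution on $A$ under which each set $\{z\in A:z\text{ cuts }(x,y)\}$, with $(x,y)$ mixed, has probability at least $\varepsilon$. By Lemma 2, these sets have polynomially many restrictions to any subset of $A$, so their VC dimension is bounded. The Haussler–Welzl theorem supplies $S$. ∎

### 4.2 Combining Codes

Fix an entailment class with no $t$-split, where $t\ge2$. A *stream* is a set of pairwise inequivalent expressions from one of its languages, arriving in order.

A *code* for a collection of streams is an algorithm that assigns each arrival a vector in a fixed $\mathbb Q^k$, using only the relation on the elements seen so far. The color $c(v,u)$ must be a fixed function of the comparisons among the coordinates of $v$ and $u$. One coordinate can hold the arrival time, so it suffices to handle the case where $u$ is earlier than $v$. Any bounded number of bits can be stored as the order of pairs of coordinates.

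**Lemma 4.** *Suppose an algorithm irrevocably assigns each arrival to a block, and names the blocks by distinct rationals. Suppose there is a constant $b$ such that:*

1. *one code works for all the blocks;*
2. *when $v$ arrives, at most $b$ blocks of earlier elements can be set aside so that $c(v,\cdot)$ is constant on each remaining block, and changes at most $b$ times as these blocks are listed by name.*

*Then the streams have a code.*

*Proof.* The vector of $v$ holds its block's name, its code within that block, and the breakpoints and values of the step function in condition 2. For each block set aside, it also holds the block's name, the within-block codes of the exemplars from Lemma 3, and the table that computes $c(v,\cdot)$ from them. All of these can be found by finite search.

Given an earlier $u$, the probe checks whether the block of $u$ was set aside by $v$. If so, it computes the colors between the exemplars and $u$, and consults the table. Otherwise it locates the name of $u$'s block among the breakpoints. ∎

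Call a stream *$w$-narrow* if each element is comparable with at most $w$ members of any antichain in the stream. Streams of width at most $w$ are $w$-narrow.

**Lemma 5.** *For every $w$, the $w$-narrow streams have a code.*

*Proof.* Chains have a code: give each arrival a rational in the appropriate gap. Kierstead's theorem and Lemma 4, with every block set aside, then give a code for streams of width at most $w$.

Now consider a $w$-narrow stream. An arrival becomes the *center* of a new block if it is incomparable with all earlier centers. Otherwise it joins the first center comparable with it. The centers form an antichain, and each block has width at most $w$.

The earlier elements comparable with $v$ are covered by $w$ chains, which have at most $2w$ ends. Anything comparable with a member of a finite chain is comparable with one of its ends. Each end is comparable with at most $w$ centers. So at most $2w^2$ blocks contain an earlier element comparable with $v$. Set these aside and apply Lemma 4. ∎

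### 4.3 Levels

A general stream need not be narrow: one large antichain may lie entirely below another. We next show that large antichains fall into a linear order of levels.

For a finite antichain $A$ with at least $2t$ members, define $\sigma_A(v)$ to be $+1$ if $v$ is strictly above at least $t$ members, $-1$ if it is strictly below at least $t$ members, and $0$ otherwise. Since there is no $t$-split, the values $\pm1$ mean that $v$ is above, or below, all but at most $t-1$ members. The value $0$ means that $v$ is comparable with at most $t-1$ members. Two facts follow.

- **(S1)** The function $\sigma_A$ is monotone. Moreover, $\sigma_A(u)=-1$ and $\sigma_A(v)=+1$ imply $u<v$, since some member of $A$ lies between them.
- **(S2)** If $A$ is contained in a finite antichain $A'$, then $\sigma_A=\sigma_{A'}$.

Put $W=2t^2\ge4t$. Call a finite antichain *large* if it has at least $W$ members. A *level* is a function $h=\sigma_A$ with $A$ a large antichain of the stream. An element $v$ *lies on* $h$ if $h(v)=0$, so the members of $A$ lie on $\sigma_A$. An element is *long* if it lies on two different levels. Longness is used only in the analysis.

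**Lemma 6.** *Let $A$ and $B$ be large antichains.*

1. *Either $\sigma_A\le\sigma_B$ or $\sigma_B\le\sigma_A$ pointwise, and the order on $A\cup B$ determines which of these hold. If $\sigma_A\ne\sigma_B$, fewer than $2t$ members of $B$ lie on $\sigma_A$.*
2. *At most $4t-2$ members of $B$ are long. In particular, the long elements have width less than $W$.*
3. *The elements lying on $\sigma_A$ form a $(t-1)$-narrow stream.*

*Proof.* (1) Suppose a set $B'$ of $2t$ members of $B$ lies on $\sigma_A$. Delete from $A$ the at most $2t(t-1)$ members comparable with something in $B'$. The remainder $A'$ has at least $2t$ members, and $A'\cup B'$ is an antichain. By (S2),
$$\sigma_A=\sigma_{A'}=\sigma_{B'}=\sigma_B .$$

Now suppose the levels differ. Then $\sigma_A$ is nonzero on more than $2t$ members of $B$, and by (S1) it has the same sign on all of them. The same holds for $\sigma_B$ on $A$. These two signs are opposite. Indeed, if $t$ members of $B$ have $\sigma_A=+1$, then all but at most $t(t-1)$ members of $A$ lie below all of them and so have $\sigma_B=-1$. The case of $-1$ is dual.

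By symmetry, assume that the sign of $\sigma_A$ on $B$ is $+1$. If $\sigma_B(v)=+1$, then $v$ is above some member of $B$ with $\sigma_A=+1$, so $\sigma_A(v)=+1$. Dually, $\sigma_A(v)=-1$ implies $\sigma_B(v)=-1$. Thus $\sigma_B\le\sigma_A$. To compare two levels, it therefore suffices to evaluate $\sigma_A$ on $B$. They are equal if all values vanish, and otherwise any nonzero value gives their order.

(2) For each member of $B$ lying on a level greater than $\sigma_B$, choose such a level. If there are any, let $h$ be the least one chosen. Each of these members lies on $h$, because $h$ is between two functions that vanish on it. By (1), there are at most $2t-1$ of them. The same argument applies to smaller levels.

(3) Suppose that $v$ and a $t$-element antichain $C$ all lie on $\sigma_A$, and that $v$ is comparable with all of $C$. At most $(t+1)(t-1)$ members of $A$ are comparable with something in $C\cup\{v\}$. Any $t$ of the others, together with $C$ and $v$, form a $t$-split. ∎

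### 4.4 Building the Emulator

*Proof of Theorem 1.* We first construct a code for all streams.

When $v$ arrives, check whether it belongs to a large antichain among the elements seen so far. If it does, choose one and call its level the *home* $h_v$ of $v$. Call $v$ *regular* if it has a home and
$$h_u(v)\neq0\quad\text{and}\quad h_v(u)\ne0\tag{$*$}$$
for every earlier regular $u$ that is comparable with $v$ and has $h_u\ne h_v$. Since $(*)$ is symmetric, it holds for any two comparable regular elements with different homes.

Put all irregular elements in one block, named $0$. Group the regular elements by home, and name these blocks by positive rationals in the order of their levels. Lemma 6(1) makes this computable. We verify the two conditions of Lemma 4.

**The blocks have a common code.** The regular blocks are narrow by Lemma 6(3). By Lemma 5, it remains to bound the width of the irregular block.

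The elements without a home have width less than $W$, because the last arrival in a large antichain has a home. The long elements also have width less than $W$.

Let $B$ be a large antichain of irregular elements that have homes and are not long. Each $v\in B$ has home $\sigma_B$ and violates $(*)$ for some regular $u$ comparable with $v$ with $h_u\ne\sigma_B$. As $v$ is not long, $h_u(v)\ne0$. Hence $u$ lies on $\sigma_B$, and $u$ is long.

Choose one such $u$ for each $v$, and partition the chosen elements into fewer than $W$ chains. Each $v\in B$ is comparable with an end of a chain. By Lemma 6(3), each end is comparable with fewer than $t$ members of $B$. So $|B|<2Wt$, and the irregular block has width less than $2W(t+1)$.

**Few blocks need to be set aside.** Fix an arrival $v$. Write $c(v,u)$ as $+1$, $0$ or $-1$ according as $v$ is above, incomparable with or below $u$. Call an earlier regular $u$ *exceptional* if $c(v,u)\ne h_u(v)$. Let $Z$ contain one exceptional element from each block that has one. We claim that $|Z|<6W$.

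The members of $Z$ have distinct homes. In a large antichain $B\subseteq Z$, all but at most one member would have a home other than $\sigma_B$ and would be long. This contradicts Lemma 6(2), so $Z$ has width less than $W$.

Next, let $u_1<\dots<u_r$ be a chain in $Z$. Fix $1<i<r$ and let $h$ be the home of $u_i$. By $(*)$ and monotonicity,
$$h(u_{i-1})=-1,\qquad h(u_{i+1})=+1.$$
Suppose that $c(v,u_{i-1})=c(v,u_{i+1})$. Then $c(v,u_i)$ has the same value. So does $h(v)$:

- If the value is $+1$, then $v>u_{i+1}$, so $h(v)=+1$.
- If it is $-1$, then $v<u_{i-1}$, so $h(v)=-1$.
- If it is $0$, then $h(v)=0$, since otherwise (S1) gives $v>u_{i-1}$ or $v<u_{i+1}$.

This contradicts $u_i$ being exceptional. Since $c(v,\cdot)$ is monotone along the chain, each of its three values occurs at most twice, and $r\le6$. Dilworth's theorem gives the claim.

Set aside the irregular block and the blocks that meet $Z$. On the others, $c(v,u)=h_u(v)$, which is a monotone function of the block's name. Lemma 4 now yields a code.

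**From the code to an emulator.** Apply the code to the stream of first members of equivalence classes, and give equivalent expressions the same vector. It remains to shorten the coordinates.

Let $V_j$ be the set of strings of length at most $2^j$. We replace coordinates by numbers in $(0,1)$, in stages, preserving all comparisons. Put $p_{-1}=0$ and
$$p_j=p_{j-1}+\lceil\log_2(k|V_j|+1)\rceil .$$
Once the coordinates of $V_{j-1}$ have been placed on multiples of $2^{-p_{j-1}}$, every gap has room for all new coordinates of $V_j$ on multiples of $2^{-p_j}$. Place them by a fixed rule.

To compute $\mu_L(v)$, take the least $j$ with $v\in V_j$, query all pairs in $V_j$, and run the construction through stage $j$. Since $p_j=O(2^j)=O(|v|+1)$, the stated bounds follow. ∎

## 5 Wild Classes

We now formalize the thought experiment from the introduction. The argument tolerates errors. Call an emulator *approximate* if it may use a random seed, shared by all its runs and by the probe, and answers each pair in each language correctly with probability at least $2/3$. Size and query bounds must hold for every seed.

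**Theorem 2.** *Consider any approximate emulator for a wild hereditary class.*

1. *Its probe cannot be drawn from a family of finite capacity, even if the choice may depend on the language and the seed.*
2. *If its probe does not depend on the language, then for all $n$,*
$$s\big(n+\lceil\log_2q(n)\rceil+5\big)\ \ge\ 2^n/50-1 .$$

*Proof.* By wildness and the pigeonhole principle, there are colors $\chi$ and $\alpha\ne\beta$ for which the class contains arbitrarily long uniform sequences of color $\chi$, each with an outside expression whose colors along it are $\alpha,\beta,\alpha,\beta,\dots$. Passing to subsequences produces every finite word over $\{\alpha,\beta\}$. The colors $\alpha$ and $\beta$ agree on whether each argument is related to itself. By symmetry, assume they differ on whether the first argument is related to the second.

Let $L_0$ be the language in which all strings, in order, form a uniform sequence of color $\chi$. Let $E$ be the set of $N=2^n$ strings of length $n$. Run $\mu$ on every member of $E$ with oracle $L_0$. These runs mention finitely many strings. Hence some $v\notin E$ is mentioned with probability at most $1/16$. In part 2, at most $2Nq(n)$ strings are mentioned, so by averaging we can take $|v|=n+\lceil\log_2q(n)\rceil+5$.

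For $x\in\{0,1\}^E$, obtain $L_x$ from $L_0$ by changing only pairs that involve $v$. Choose $c(v,e)\in\{\alpha,\beta\}$ for every $e\neq v$, so that for $e\in E$ we have $v\circ e$ iff $x_e=1$. All patterns of $L_0$ and $L_x$ occur in the class, so these languages belong to it.

Let $y_e$ be the output of the probe used for $L_x$ on the pair $(\mu_{L_x}(v),\mu_{L_0}(e))$. Unless $v$ was mentioned, $\mu_{L_x}(e)=\mu_{L_0}(e)$ for all $e\in E$. Thus $y_e=x_e$ with probability at least $2/3-1/16>3/5$.

We finish with the usual counting argument for one-way communication (Kremer et al., 1999). Suppose that, for each seed, $y$ takes at most $M$ values as $x$ varies. For uniformly random $x$, Hoeffding's bound for a maximum of $M$ averages shows that the expected fraction of agreements is at most
$$\frac12+\sqrt{\frac{\ln M}{2N}} .$$
Therefore $\ln M\ge N/50$.

In part 1, Sauer's lemma allows $M=(N+1)^d$ for a constant $d$, which is a contradiction for large $n$. In part 2, the seed and $\mu_{L_x}(v)$ determine $y$, so we can take $M=2^{s(|v|)+1}$. ∎

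### 5.1 Discussion

For a wild class, part 2 shows that $2^{O(n)}$ queries force size $2^{\Omega(n)}$. At that query budget, the dictionary of Merrill et al. (2021, Theorem 5) is optimal up to the constant in the exponent. Linear size, in turn, forces $2^{2^{\Omega(n)}}$ queries. Together with Lemma 1 and Theorem 1, this gives our characterization.

**Corollary 1.** *For an entailment class, the following are equivalent:*

1. *For some $t$, no language in the class has a $t$-split.*
2. *It has an approximate emulator with probes from a family of finite capacity.*
3. *It has an approximate emulator of size $2^{o(n)}$ with $2^{O(n)}$ queries and a probe independent of the language.*
4. *It has an exact emulator with fixed dimension, a comparison probe, size $O(n)$ and $2^{O(n)}$ queries.*

So if any fixed neural architecture can read entailment from ungrounded representations throughout a class, then comparing coordinates can too, given suitable representations.

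## 6 Linear Size Without Grounding

Theorem 2 leaves open whether any number of queries can achieve linear size in a wild class. The key observation is that a very long expression can afford to list its relation to every very short one. The learner needs to look ahead only at expressions that cannot afford this.

**Theorem 3.** *A hereditary class, for any relation, has an emulator of size $O(n)$ iff it has an implicit representation. In that case, $2^{O(n)}$ queries suffice if the class is tame. If it is wild, $2^{2^{O(n)}}$ queries suffice and $2^{2^{\Omega(n)}}$ are necessary.*

*Proof.* The necessity of an implicit representation was shown in Section 2.2, and the query lower bound follows from Theorem 2.

Assume an implicit representation. Append to each label the position of its element within the labeled set, so that two labels determine a color. Given a finite set of expressions, we find its labeling by a fixed exhaustive search. Separate runs of $\mu$ therefore agree on it.

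Let $V_j$ again be the strings of length at most $2^j$, and put $N_j=|V_j|$. Group the strings $v$ with $2^j<|v|\le N_j$ by the restriction of $c(v,\cdot)$ to $V_j$. Let $R_j$ contain the first string of each group. By Lemma 2, $|R_j|\le N_j^{O(1)}$. Hence $V_j\cup R_j$ has a labeling with $O(2^j)$ bits per label. Define
$$
m_j(v)=\begin{cases}
\text{the label of }v&\text{if }|v|\le2^j,\\
\text{the label of its representative in }R_j&\text{if }2^j<|v|\le N_j,\\
\text{the table of }c(v,\cdot)\text{ on }V_j&\text{if }|v|>N_j,
\end{cases}
$$
tagged with the case that applies. Let $j(v)$ be the least $j$ with $v\in V_j$, and set
$$\mu_L(v)=\big(m_0(v),\dots,m_{j(v)}(v)\big).$$

Given two representations, the probe takes $j=\min(j(u),j(v))$, say with $u\in V_j$. In all three cases, $m_j(u)$ and $m_j(v)$ determine $c(v,u)$.

For $|v|\le n$, the labels use $\sum_{j\le j(v)}O(2^j)=O(n)$ bits. The tables use $\sum_{j:\,N_j<|v|}O(N_j)=O(n)$ bits. All queries concern strings of length at most $N_{j(v)}=2^{O(n)}$, so there are $2^{2^{O(n)}}$ of them.

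If the class is tame, label $V_j$ alone. For $v\notin V_j$, let $m_j(v)$ hold the labels of the exemplars that Lemma 3 provides in $V_j$, together with their table. This takes $O(2^j)$ bits and again determines $c(v,u)$ from $m_j(u)$. All queries now lie within $V_{j(v)}$. ∎

## 7 Towards Real Language Models

Several features of the model matter when reading these results as claims about practice.

**Compositionality.** Hereditary classes let any string carry any meaning, which suits an open vocabulary better than phrases. The proof of Theorem 2(1) still applies to a taxonomy of words inside a compositional language, provided that each assertion depends only on the meanings of the words in it. We do not characterize compositional classes.

**Separate encodings.** Each expression is encoded without seeing its partner, as in the probing setup of Wu et al. (2023). The lower bounds do not apply to a model that reads both expressions together or revises old vectors when it meets a new word.

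**Worst cases.** Our guarantees hold for every pair in every language of a class. A model may do well on typical pairs despite Theorem 2. The upper bounds count queries rather than running time, and we have not optimized the dimension in Theorem 1.

## 8 Taking Stock

Strong transparency guarantees that assertions contain enough information to emulate a semantic relation. We asked whether that information can be put into a compact, easily decoded form.

**Main Lessons.** For entailment, large splits are exactly what prevents a fixed probe from working. They also separate single from double exponential query costs for linear size. A probe can therefore fail even when the language is transparent, every assertion is available, and the true meanings fit in two dimensions.

**Open Questions.** Does Theorem 1 hold for every tame relation? Appendix A gives a probe of finite capacity, but not a comparison probe, and we do not know whether every tame class has an implicit representation. It would also be useful to know the least dimension needed when there is no $t$-split.

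## A Probes for Other Relations

Theorems 2 and 3 already apply to every relation. Tameness also characterizes finite capacity in this generality.

**Theorem 4.** *A hereditary class has an emulator with a probe of finite capacity iff it is tame.*

*Proof.* Necessity is Theorem 2. For sufficiency, let $\ell$ bound the length of alternations. Let $\mu_L(v)$ be the table of $\circ$ on all strings up to $v$, and call $v$ its *last element*. A table is *legal* if it contains no alternation longer than $\ell$. Legal tables form a forest under extension.

If $T$ and $T'$ are legal and one extends the other, let $\delta(T,T')$ be the entry for their last elements. Otherwise let it be $0$. This is a correct emulator.

Suppose the functions $\delta(T,\cdot)$ shatter a very large set, whose members must be legal. By Ramsey's theorem, it contains a long chain or a large antichain of the forest.

In the chain case, pass to $T_1,\dots,T_r$, increasing in length, whose last elements form a uniform sequence, with $r>\ell$ odd. Some $T$ takes the values $1,0,1,\dots,1$ on them. It is comparable with $T_r$, so $T$ and all the $T_i$ are initial parts of one legal table. There the last element of $T$ alternates on the sequence, a contradiction.

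In the antichain case, list $2^r+2$ of its members in depth-first order, with $r$ large. Any $T$ with value $1$ on the first and last is an ancestor of both, and hence of the entire list. Index the middle members as $T_I$ for $I\subseteq\{1,\dots,r\}$. For each $i$, choose such a $T$ whose value on $T_I$ is $1$ iff $i\in I$, and let $a_i$ be its last element. The $a_i$ are distinct and have the same relations to one another in every $T_I$. They contain a uniform sequence longer than $\ell$. If $I$ selects every other term, the last element of $T_I$ alternates on this sequence, contradicting legality.

The functions $\delta(\cdot,T)$ are handled symmetrically. ∎

## B Two Worlds

Merrill et al. (2021) also consider assertions quantified over possible worlds. We apply our results to the relations these oracles report.

With the universal quantifier, $u\circ v$ means that the expressions agree in every world. This is an equivalence relation, so it is tame.

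With the existential quantifier, which models a corpus with several authors, $u\circ v$ means that they agree in some world. Take just two worlds and Boolean denotations. A grounded system needs two bits per expression. The class is hereditary by compactness, since a relation has such a two-bit description whenever all its patterns do.

This class is wild. Let $a_1,\dots,a_r$ all be false in the first world and alternate in the second, and let $v$ be true in both. The sequence is uniform, and $v$ alternates on it. By Theorems 2 and 3, no probe of finite capacity can recover this relation from ungrounded representations, and linear size takes $2^{2^{\Theta(n)}}$ assertions.
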